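# Append-Only Leaderboards with Cheap Auxiliary Signals

Claude

*Autonomous unpublished manuscript*

## Abstract

Cheap signals such as LLM-judge scores sharpen a comparison of two models when a control variate is fitted to their paired gap. A leaderboard, however, publishes one score per model, usually before later competitors exist. We ask how much of the direct-gap efficiency gain survives when every comparison must be a difference of scores that are never revised. Suppose the signals leave at most a fraction $\varepsilon$ of the variance of each paired gap unexplained. For $J$ models with real-valued outcomes, the smallest unexplained fraction that a leaderboard can guarantee is exactly $1-(1-\varepsilon)^{J-1}$. For binary correctness it has order $\min\{1,\varepsilon\log\log J/\log\log\log J\}$, with matching upper and lower bounds. Neither result assumes a model for the judge. When judge errors are uncorrelated across models, a monotonicity condition on the arrivals allows a single leaderboard to match every direct gap with no loss.

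## 1 Introduction

Benchmark scores are mostly used by subtracting them. A reader wants to know whether a new model improves on an older one, overall or at a value $z$ of a profiling covariate such as difficulty. When gold labels are scarce, the precision of these differences matters at least as much as that of the scores.

Zhang, Lyu, Kang and Zhou (2026) introduced LACE, which corrects a local mean of gold labels by a centered linear combination of cheap signals. Its efficiency gain is $1/\{1-(1-\pi)R^2(z)\}$, where $\pi$ is the labeled fraction and $R^2(z)$ is the share of local outcome variance that the signals explain. To compare two models, they apply the same construction to the paired outcome $Y_a-Y_b$. Each pair then has its own coefficient, so the estimated gaps need not add up around a cycle of models. In general they are not the differences of any list of scores.

**Running example: two checkpoints.** Two checkpoints have accuracy $1/2$ and differ in correctness on 5% of items. A judge reports correctness plus independent noise of variance $1/4$. The paired gold outcome has variance $0.05$, and the direct gap reduces this to a residual variance of about $0.045$. Subtracting two separately fitted LACE scores gives $0.1375$, which is worse than ignoring the judge. Refitting both scores on all signals repairs this, but changes the first score after it has been published.

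This paper asks whether revision can be avoided. Each new score may use all signals collected so far, but must be fixed without knowledge of later models. We contribute an exact minimax gain formula for real-valued outcomes (Theorem 1); a general guarantee when a metric dominates the direct-gap variances (Theorem 2); the sharp order of the loss for binary correctness (Theorem 3); and a lossless rule for uncorrelated judge errors (Theorem 4). The main finding is the effect of the outcome scale. With accurate signals, freezing scores can multiply the residual variance by $J-1$ for real-valued outcomes, but only by order $\log\log J/\log\log\log J$ for binary ones.

## 2 Related Work

**Prediction-powered comparison.** Prediction-powered inference and PPI++ use predictions as control variates (Angelopoulos et al., 2023a,b). Zhang et al. (2026, Theorem 5) derive the gain for one paired gap, and Gui et al. (2026) design the labeled sample for one such comparison. Chatzi et al. (2024) construct rank sets for a fixed collection of models. Gao et al. (2026) control testing errors as models join a leaderboard. To our knowledge, no earlier work bounds the efficiency of all differences of frozen control-variate scores.

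**Index numbers.** Price statistics faces the same conflict. Bilateral indexes are intransitive, multilateral indexes change when a period is added, and published values cannot be revised. Diewert and Fox (2017) and Willenborg (2017) study ways to extend a published series. We study the corresponding minimax variance problem.

**Lipschitz extension and online embedding.** Our one-step arguments build on Kirszbraun (1934) and Minty (1970). Indyk et al. (2010) and Newman and Rabinovich (2023) study embeddings of points that arrive sequentially. Theorem 3.1 of the latter implies that linking each model to its nearest predecessor inflates our residual variance guarantee by at most $(2^{J-1}-1)^2$. Our first lower bound adapts their use of the parallelogram law. Our second combines the cube inequality of Enflo (1969) with widely spaced scales, as in Alon and Azar (1993).

The proof of Theorem 2 uses the duality between extension problems and reversible chains (Ball, 1992), forward and backward martingales (Lyons and Zheng, 1988; Naor et al., 2006), and Whitney-type gluing across scales (see Lee and Naor, 2005). Its additional ingredient is a smoothing operation that averages only over earlier models.

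## 3 Append-Only Control-Variate Scores

### 3.1 Setup and direct gaps

Fix a profile value $z$. We identify random variables that differ by a constant and write $\langle X,X'\rangle=\operatorname{Cov}(X,X'\mid Z=z)$ and $\|X\|^2=\langle X,X\rangle$.

Models $m=1,\dots,J$ arrive in order. Model $m$ has a gold outcome $Y_m$ and a finite signal vector $S_m$, which may include comparisons with earlier models. All are square integrable. Signals are observed on an i.i.d. item pool $T$, and outcomes on a common uniformly sampled subset $L$.

Let $\mathcal S_m$ be the span of the coordinates of $S_1,\dots,S_m$, and let $Q_m$ be the orthogonal projection onto $\mathcal S_m^\perp$. The oracle direct gap has residual variance

$$V_{ab}=\min_{\beta,\beta'}\|Y_a-Y_b-\beta^\top S_a-\beta'^\top S_b\|^2 .$$

A sequence of models is **$\varepsilon$-informative** if $V_{ab}\le\varepsilon\|Y_a-Y_b\|^2$ for all $a<b$. Equivalently, every direct gap has local $R^2$ at least $1-\varepsilon$.

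### 3.2 Published scores

An **append-only rule** selects $G_m\in\mathcal S_m$ as a function of the joint law of $(Y_a,S_a)_{a\le m}$. It publishes

$$\widehat\theta_m(z)=\bar Y_{m,L}(z)-\{\bar G_{m,L}(z)-\bar G_{m,T}(z)\},$$

where bars denote local means. Write $e_m=Y_m-G_m$.

Consider a group profile with $n_g$ labels and labeled fraction $\pi$. Theorem 1 of Zhang et al. (2026), whose proof uses only finite variances, shows that the scores are unbiased and

$$\operatorname{Var}(\widehat\theta_a-\widehat\theta_b)=\frac{\pi\|Y_a-Y_b\|^2+(1-\pi)\|e_a-e_b\|^2}{n_g}.\tag{1}$$

Under their regularity conditions, the same numerator governs the asymptotic variance for kernel profiles.

### 3.3 The guaranteed unexplained fraction

A rule has **guarantee $u$** if $\|e_a-e_b\|^2\le u\|Y_a-Y_b\|^2$ for all $a<b\le J$. By (1), every published gap then has gain at least $1/\{\pi+(1-\pi)u\}$ over the paired gold-only estimator.

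Let $\mathcal U_J(\varepsilon)$ be the infimum of the guarantees that one rule can give on all $\varepsilon$-informative sequences. Define $\mathcal U_J^{\mathrm{bin}}(\varepsilon)$ in the same way for outcomes in $\{0,1\}$. If revision were allowed, $e_m=Q_JY_m$ would have guarantee $\varepsilon$. Any excess over $\varepsilon$ is therefore the cost of freezing scores.

## 4 Theory

This section states the results, and the appendices contain the proofs. Throughout, $0<\varepsilon<1$, the letters $c,C$ denote positive absolute constants, and

$$\ell(J)=\frac{\log\log J}{\log\log\log J}.$$

**Theorem 1 (Exact guarantee for real-valued outcomes).** *For every $J\ge2$,*

$$\mathcal U_J(\varepsilon)=1-(1-\varepsilon)^{J-1}.$$

*One rule attains this value for all $J$ and $\varepsilon$. It has guarantee $1$ on every sequence.*

Thus, if all direct gaps have local coefficient of determination at least $R^2$, the best guaranteed leaderboard gain is

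$$\frac1{1-(1-\pi)(R^2)^{J-1}} .$$

With $R^2=0.9$ and $\pi=0.1$, it falls from $5.26$ for two models to $1.14$ for twenty. The hard instance repeatedly places a model near the midpoint of two earlier ones. A triangle inequality for variances limits this behavior.

**Theorem 2 (Metric bounds on direct gaps).** *Let $J$ be sufficiently large. Suppose each model $b$ arrives with numbers $d(a,b)\ge V_{ab}$, $a<b$, that together form a pseudometric. There is an append-only rule, which may also use $J$ and the distances announced so far, such that*

$$\|e_a-e_b\|^2\le C\,\ell(J)\,d(a,b)\qquad\text{for all }a<b\le J.$$

The bound does not depend on the number of signals or on the ratio of the largest to the smallest distance.

**Theorem 3 (Sharp order for binary correctness).** *For all sufficiently large $J$, uniformly in $\varepsilon$,*

$$c\min\{1,\varepsilon\,\ell(J)\}\le\mathcal U_J^{\mathrm{bin}}(\varepsilon)\le\min\{1,C\varepsilon\,\ell(J)\}.$$

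*For each fixed $\varepsilon$, $\mathcal U_J^{\mathrm{bin}}(\varepsilon)\to1$ as $J\to\infty$.*

The lower bounds in Theorems 1 and 3 hold even if $G_m$ may be an arbitrary function of the available signals.

We next consider a multi-model version of the signal model in the simulations of Zhang et al. (2026). It leaves the dependence between gold outcomes unrestricted.

**Assumption 1 (Uncorrelated judge errors).** Up to a constant offset, $S_m=\gamma_mY_m+\xi_m$, where $\gamma_m\ne0$ and $\xi_m$ has positive definite covariance $\Omega_m$. Each $\xi_m$ is uncorrelated with all outcomes and with every $\xi_a$, $a\neq m$.

Put $\iota_m=\gamma_m^\top\Omega_m^{-1}\gamma_m$ and $I_m=\iota_m+\iota_m^2\|Y_m\|^2$.

**Theorem 4 (A lossless leaderboard).** *Let Assumption 1 hold.*

*(i) If $I_1\ge I_2\ge\cdots$, an append-only rule gives $\|e_a-e_b\|^2\le V_{ab}$ for all $a<b$, and $\|e_m\|^2\le\min_\beta\|Y_m-\beta^\top S_m\|^2$ for all $m$.*

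*(ii) Suppose $I_3>I_2$, $\langle Y_2,Y_3\rangle\ne0$, and $Y_1$ is uncorrelated with $Y_2$ and $Y_3$. Then no choice of $G_m\in\mathcal S_m$ gives $\|e_a-e_b\|^2\le V_{ab}$ for all $a<b\le3$.*

For example, part (i) applies to binary outcomes when judge quality $\iota_m$ is constant and accuracies are at least $1/2$ and nondecreasing. The rules in Theorems 1 and 4 each require one convex quadratic feasibility problem per arrival.

**Proposition 1 (Estimated coefficients).** *Fix a group, $J$, and an $\varepsilon'$-informative law with $\varepsilon'<\varepsilon$. Remove a random pilot of $n_0$ labeled items from $L$ and $T$. Apply a rule from Theorem 1 or 3, with guarantee $u$ at level $\varepsilon$, to the pilot's empirical law. Use $G_m=0$ once that law ceases to be $\varepsilon$-informative.*

*For every value of the pilot, the scores computed on the remaining items are unbiased. For every $\eta>0$, they have guarantee $(1+\eta)u$ on a pilot event whose probability tends to one as $n_0\to\infty$.*

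Taking $n_0=o(n_g)$ therefore preserves the guarantees to first order.

## 5 Conclusion

Direct paired gaps and permanent scores are compatible at a cost that depends on the outcome scale. For real-valued outcomes, the guaranteed $R^2$ decays geometrically with the number of models. For binary correctness, the residual variance grows without bound, but only at the rate $\ell(J)$. Under Assumption 1 with monotone arrivals there is no cost.

**Limitations.** The rule in Theorems 2 and 3 is obtained by duality and compactness, and we give no efficient algorithm for it. It needs $J$ and, in Theorem 3, $\varepsilon$. Its constants are not optimized, so these theorems give a growth rate and not a useful numerical bound at present leaderboard sizes. The lower bounds use later signals that are informative about earlier models, as happens when a judge improves. Theorem 4 concerns oracle coefficients. We report no experiments.

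## A Technical Lemmas

We use three published results.

- **Kirszbraun's theorem.** A Lipschitz map from a subset of a Hilbert space into a Hilbert space extends to the whole space with the same constant.
- **Enflo's inequality.** For a map from $\{0,1\}^t$ into a Hilbert space, the mean squared distance between images of antipodal points is at most $t$ times the mean squared distance between images of adjacent points.
- **Pisier's inequality** (Naor et al., 2006, Theorem 4.2). A martingale in $\ell_p$, $p\ge2$, with $W_0=0$ satisfies $\mathbb E\|W_n\|_p^2\le(p-1)\sum_{k<n}\mathbb E\|W_{k+1}-W_k\|_p^2$.

**Lemma 1.** *Let $e_a\in Y_a+\mathcal S_a$ and $v_a\in\mathbb R$ be given for $a<m$. Some $e_m\in Y_m+\mathcal S_m$ satisfies $\|e_m-e_a\|^2\le v_a$ for all $a<m$ if and only if every probability vector $\lambda$ satisfies*

$$\Big\|Q_m\Big(Y_m-\sum_a\lambda_aY_a\Big)\Big\|^2+\sum_{a<b}\lambda_a\lambda_b\|e_a-e_b\|^2\le\sum_a\lambda_av_a .$$

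*Proof.* We have

$$\sum_a\lambda_a\|e-e_a\|^2=\Big\|e-\sum_a\lambda_ae_a\Big\|^2+\sum_{a<b}\lambda_a\lambda_b\|e_a-e_b\|^2.$$

Since $Q_me_a=Q_mY_a$, the minimum over $e\in Y_m+\mathcal S_m$ is the left side of the stated inequality. Apply the minimax theorem to $\sum_a\lambda_a(\|e-e_a\|^2-v_a)$, which is linear in $\lambda$ and convex and coercive in $e$. ∎

## B Proofs of Theorem 1, Theorem 4 and Proposition 1

### B.1 Proof of Theorem 1

*Upper bound.* Set $e_1=Q_1Y_1$. Let $u\le1$ be the smallest guarantee satisfied by the first $m-1$ models, with $u=0$ when $m=2$. Let $P$ be the projection onto $\mathcal S_m$. For $a,b<m$,

$$\|P(e_a-e_b)\|^2=\|e_a-e_b\|^2-\|Q_m(Y_a-Y_b)\|^2\le u\|P(Y_a-Y_b)\|^2 .$$

By Kirszbraun's theorem in $\mathcal S_m$, there is $g\in\mathcal S_m$ with $\|g-Pe_a\|^2\le u\|P(Y_m-Y_a)\|^2$ for all $a<m$. Put $e_m=Q_mY_m+g$. Since $\|Q_m(Y_m-Y_a)\|^2\le V_{am}$,

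$$\|e_m-e_a\|^2\le\|Q_m(Y_m-Y_a)\|^2+u\|P(Y_m-Y_a)\|^2\le\{u+(1-u)\varepsilon\}\|Y_m-Y_a\|^2 .$$

Induction gives the bound. The same calculation with $\varepsilon=1$ gives guarantee $1$ on every sequence.

*Lower bound.* Fix a rule and independent fair signs $\xi_1,\xi_2,\dots$. Let $S_m=(\xi_1,\dots,\xi_{m-1})$, $Y_1=0$, and $Y_2=\sqrt{1-\varepsilon}\,\xi_1+\sqrt\varepsilon\,\xi_2$.

We maintain a pair $(p,q)$ such that $\langle Y_a-Y_p,Y_a-Y_q\rangle\ge0$ for every model $a$ so far. Write $D=\|Y_p-Y_q\|^2$ and $u=\|e_p-e_q\|^2/D$. Initially $(p,q)=(1,2)$ and $u\ge\varepsilon$. The next model is

$$Y_m=\frac{Y_p+Y_q}2+\sigma\xi_m,\qquad\sigma^2=\frac{\varepsilon D}{4(1-\varepsilon)} .$$

The invariant says that every earlier outcome has squared distance at least $D/4$ from the midpoint. Hence $\|Y_m-Y_a\|^2\ge D/4+\sigma^2=\sigma^2/\varepsilon$, with equality for $a\in\{p,q\}$. Since $V_{am}=\sigma^2$, the sequence remains $\varepsilon$-informative.

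The sign $\xi_m$ is independent of $G_m$, $e_p$ and $e_q$, so

$$\frac{\|e_m-e_p\|^2+\|e_m-e_q\|^2}2=\frac{uD}4+\Big\|e_m-\frac{e_p+e_q}2\Big\|^2\ge\frac{uD}4+\sigma^2 .$$

One of the two new pairs, say $(p,m)$, therefore has ratio at least $(1-\varepsilon)u+\varepsilon$. It satisfies the invariant because, for $a<m$,

$$\langle Y_a-Y_p,Y_a-Y_m\rangle=\tfrac12\|Y_a-Y_p\|^2+\tfrac12\langle Y_a-Y_p,Y_a-Y_q\rangle\ge0.$$

After $J$ models the ratio is at least $1-(1-\varepsilon)^{J-1}$. ∎

### B.2 Proof of Theorem 4

Let $U_m=\gamma_m^\top\Omega_m^{-1}S_m$, so that $\|U_m\|^2=I_m$. The coordinates of $S_m-\gamma_mU_m/\iota_m$ are orthogonal to all outcomes and all $U_a$. They can therefore be ignored when projecting outcomes.

The variables $\zeta_m=U_m/\iota_m-Y_m$ are mutually orthogonal and satisfy $\langle\zeta_a,U_b\rangle=\mathbf 1\{a=b\}$. Hence

$$V_{ab}=\|\zeta_a\|^2+\|\zeta_b\|^2-r_{ab},\qquad r_{ab}=\max_{\alpha,\beta}\{2(\alpha+\beta)-\|\alpha U_a-\beta U_b\|^2\}.$$

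Given $\lambda$, let $w$ be the projection of $\zeta_m-\sum_a\lambda_a\zeta_a$ onto $\operatorname{span}(U_1,\dots,U_m)$. In Lemma 1, take $v_a=V_{am}$ and replace $\|e_a-e_b\|^2$ by $V_{ab}$. All terms $\|\zeta_a\|^2$ and $\|\zeta_m\|^2$ cancel, and the condition becomes

$$\|w\|^2+\sum_{a<b}\lambda_a\lambda_br_{ab}\ge\sum_a\lambda_ar_{ma}.\tag{2}$$

*Part (i).* Let $h_a=\alpha_aU_m-\beta_aU_a$ attain $r_{ma}$, so that $\|h_a\|^2=r_{ma}=\alpha_a+\beta_a>0$. By the normal equations, $(\alpha_a,\beta_a)$ is a positive multiple of $(I_a+\langle U_a,U_m\rangle,\ I_m+\langle U_a,U_m\rangle)$. Thus $\alpha_a\ge\beta_a$ and $\alpha_a>0$.

Let $\bar\alpha,\bar\beta$ be the $\lambda$-averages, and put $v=(\sum_a\lambda_a\alpha_a^2)^{1/2}\ge\bar\alpha\ge\bar\beta$ and $H=\sum_a\lambda_a\alpha_ah_a$. We have $\langle w,h_a\rangle=\alpha_a+\lambda_a\beta_a$ and $\alpha_ah_b-\alpha_bh_a=\alpha_b\beta_aU_a-\alpha_a\beta_bU_b$. Therefore

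$$\|w\|^2\ge\frac2v\sum_a\lambda_a\alpha_a(\alpha_a+\lambda_a\beta_a)-\frac{\|H\|^2}{v^2},$$

$$r_{ab}\ge\frac2v(\alpha_b\beta_a+\alpha_a\beta_b)-\frac{\|\alpha_ah_b-\alpha_bh_a\|^2}{v^2}.$$

Lagrange's identity gives $\|H\|^2+\sum_{a<b}\lambda_a\lambda_b\|\alpha_ah_b-\alpha_bh_a\|^2=v^2(\bar\alpha+\bar\beta)$. The left side of (2) is consequently at least

$$\frac{2(v^2+\bar\alpha\bar\beta)}v-(\bar\alpha+\bar\beta)=\bar\alpha+\bar\beta+\frac{2(v-\bar\alpha)(v-\bar\beta)}v\ge\bar\alpha+\bar\beta .$$

This proves (2), and Lemma 1 gives the pairwise bounds by induction.

For the individual scores, prepend an artificial model with $Y_0=e_0=0$, whose signal is independent noise with $I_0\ge I_1$. Then $V_{0m}=\min_\beta\|Y_m-\beta^\top S_m\|^2$. Projecting the artificial noise out of each $e_m$ does not increase any distance.

*Part (ii).* Any choice of $G_1,G_2$ has $\|e_1-e_2\|^2\ge V_{12}$, so (2) is necessary at $m=3$. Let $\rho\ne0$ be the correlation of $U_2$ and $U_3$. Since $U_1$ is orthogonal to both, inverting their $2\times2$ Gram matrix shows that the left side of (2) minus the right side equals

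$$(1-\lambda_2)\frac{\rho^2}{1-\rho^2}\Big(\frac1{I_3}-\frac{\lambda_2}{I_2}\Big).$$

This is negative for $I_2/I_3<\lambda_2<1$. ∎

### B.3 Proof of Proposition 1

The remaining items are independent of the pilot, which gives unbiasedness. Fix $\delta\in(0,1)$. The span of all outcomes and signals is finite dimensional. With probability tending to one, every variable in it therefore has pilot variance between $1-\delta$ and $1+\delta$ times its population variance. For small $\delta$, the empirical law is $\varepsilon$-informative on this event. Its guarantee $u$ then implies the population guarantee $u(1+\delta)/(1-\delta)$. ∎

## C Proof of Theorem 2

### C.1 Reduction to a weighted average on a tree

A *history* of length $m\le J$ consists of the covariance matrix of $(Y_a,S_a)_{a\le m}$ and the announced distances. Histories form a forest under truncation. Write $|x|$ for the length of $x$, and $a\preceq x$ if $a$ is an ancestor of $x$, allowing $a=x$. We identify a history with its last model.

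A rule chooses $e_x\in Y_x+\mathcal S_x$ at every node. At each root take $e_1=Q_1Y_1$. The desired inequality between $x$ and its root confines $e_x$ to a compact set, and each desired inequality is a closed condition on two nodes. By Tychonoff's theorem it suffices to treat a finite rooted subtree $\mathcal V$. We may assume that distinct nodes have positive distance, by adding a constant to these distances and letting it tend to zero.

The inequalities are convex. By the separation theorem, it suffices to prove the following statement, with a change in $C$. For all symmetric weights $w_{xy}\ge0$ on pairs of distinct comparable nodes, some choice of the $e_x$ satisfies

$$\sum_{x,y}w_{xy}\|e_x-e_y\|^2\le C\,\ell(J)\sum_{x,y}w_{xy}\,d(x,y).\tag{3}$$

Join comparable nodes by edges, and extend $d$ to $\mathcal V$ as the shortest-path metric. This leaves $d$ unchanged on a branch. Indeed, on a path between two nodes of the branch, a deepest node off the branch has both neighbors among its ancestors and can be skipped.

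An edge that leaves the set of descendants of a node ends at a proper ancestor of that node. Hence every connected set has an *oldest* node, which is an ancestor of all its members. Let $o_r(x)$ be the oldest node of the closed ball $B(x,r)$.

For a signed measure $c$ on the ancestors of $p$, write $Y(c)=\sum_ac(a)Y_a$ and $\|c\|_p=\|Q_pY(c)\|$. For probability measures $\mu,\nu$ on these ancestors, nesting of the signal spaces and Jensen's inequality give

$$\|c\|_{p'}\le\|c\|_p\quad\text{if }p\preceq p',\qquad\|\mu-\nu\|_p^2\le\sum_{a,b}\mu(a)\nu(b)\,d(a,b).\tag{4}$$

### C.2 A killed random walk

Let $\Lambda=\log J\ge2$ and fix a scale $s>0$. Put $w^s_{xy}=w_{xy}\mathbf 1\{d(x,y)\le s\}$, $w^s_x=\sum_yw^s_{xy}$, and

$$\mathcal E_s=\sum_{x,y}w^s_{xy}\min\{d(x,y),\ \Lambda d(x,y)^2/s\}.$$

Given $\kappa\in(0,\infty)^{\mathcal V}$, consider the walk that moves from $x$ to $y$ with probability $w^s_{xy}/(w^s_x+\kappa_x)$ and is otherwise killed. Denote its path by $X_0,\dots,X_N$ and its law from $x$ by $\mathbb P_x$.

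The measure $\mathbb K=\sum_x\kappa_x\mathbb P_x$ gives the path $x_0,\dots,x_N$ mass

$$\kappa_{x_0}\kappa_{x_N}\prod_{k<N}w^s_{x_kx_{k+1}}\Big/\prod_{k\le N}(w^s_{x_k}+\kappa_{x_k}).$$

It is thus invariant under reversal. Multiplying out the transition probabilities also gives

$$\mathbb K\{\text{the path begins }x_0,\dots,x_k,y\}=w^s_{x_ky}\,\mathbb P_{x_k}\{\text{the whole path is }x_k,\dots,x_0\}.\tag{5}$$

In particular, the number of steps from $x$ to $y$ has $\mathbb K$-integral $w^s_{xy}$. Let $q_x=\mathbb P_x\{\max_kd(X_k,x)>s\}$.

**Lemma 2.** *For every $\kappa$, $\ \sum_x\kappa_xq_x\le C\mathcal E_s/s$.*

*Proof.* Call a step short if its length is at most $s/(8\Lambda)$. By Markov's inequality, the paths whose other steps have total length at least $s/4$ have $\mathbb K$-measure at most $32\mathcal E_s/s$.

For a node $o$, let $\phi_o(x,y)=d(y,o)-d(x,o)$ on short steps. Let it be zero on all other steps, including the killing step. Let $b_o(x)$ be its mean over one step from $x$, so $|b_o|\le s/16$. Then

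$$W^o_k=\sum_{l<k}\{\phi_o(X_l,X_{l+1})-b_o(X_l)\}$$

is a martingale. Let $\widehat W^o$ be the same process computed from the reversed path.

Consider a remaining path that leaves $B(X_0,s)$, and let $o$ be its oldest node. Some visited node is farther than $s/2$ from $o$. Hence there are $i<k$ such that $\Sigma=\sum_{l=i}^{k-1}\phi_o(X_l,X_{l+1})$ satisfies $|\Sigma|>s/4$. By antisymmetry of $\phi_o$,

$$(W^o_k-W^o_i)-(\widehat W^o_{N-i}-\widehat W^o_{N-k})=2\Sigma-b_o(X_i)+b_o(X_k).$$

So $|W^o|$ or $|\widehat W^o|$ exceeds $s/16$ at some time. The node $o$ is an ancestor of both $X_0$ and $X_N$. By reversal invariance, these paths have measure at most

$$2\,\mathbb K\Big\{\max_k\max_{o\preceq X_0}|W^o_k|>s/16\Big\}.$$

Given $X_0$, the martingale $(W^o)_{o\preceq X_0}$ has at most $J$ coordinates. On such vectors the $\ell_\Lambda$ norm lies between the maximum norm and $\mathrm e$ times that norm. Also $|\phi_o(x,y)|\le d(x,y)$. Doob's and Pisier's inequalities therefore bound the last display by

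$$C\Lambda s^{-2}\sum_{\text{short}}w^s_{xy}\,d(x,y)^2\le C\mathcal E_s/s.\qquad∎$$

### C.3 Averaging over earlier models

**Lemma 3.** *For every $s>0$ there are probability measures $\mu_x$ on the ancestors of $o_{3s}(x)$ such that*

$$\sum_a\mu_x(a)\,d(x,a)\le14s\quad\text{for all }x,\qquad\sum_{x,y}w^s_{xy}\|\mu_x-\mu_y\|^2_{o_s(x)}\le C\mathcal E_s .$$

*Proof.* If $\mathcal E_s=0$, take $\mu_x=\delta_{o_{3s}(x)}$. Assume now that $\mathcal E_s>0$.

*Choice of killing.* Let $\eta=\mathcal E_s/(s|\mathcal V|)$ and $\bar\kappa=\eta+\max_xw^s_x$. Map $\kappa$ to the vector with coordinates $\kappa_x+q_x-1/2$, clipped to $[\eta,\bar\kappa]$. This map is continuous, so it has a fixed point by Brouwer's theorem.

If $\kappa_x=\bar\kappa$, then $q_x<1/2$. At the fixed point we therefore have $q_x\le1/2$ for every $x$, with equality unless $\kappa_x=\eta$. By Lemma 2,

$$\sum_x\kappa_x\le\eta|\mathcal V|+2\sum_x\kappa_xq_x\le C\mathcal E_s/s.\tag{6}$$

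Divide a path into epochs. The first begins at time $0$, and a new one begins whenever the walk is farther than $s$ from the start of the current epoch. The number $\mathcal N$ of epochs satisfies $\mathbb P_x(\mathcal N>k)\le2^{-k}$. Hence $\mathbb E_x\mathcal N\le2$ and $\mathbb E_x\mathcal N^2\le6$. The path has diameter at most $2s\mathcal N$.

*Definition of the measures.* Let $A_k$ be the oldest node of the connected set $\bigcup_{l\le k}B(X_l,3s)$, and let $\nu_x$ be the law of $A_N$ under $\mathbb P_x$. Then $\nu_x$ is supported on the ancestors of $o_{3s}(x)$, and $\mathbb E_xd(x,A_N)\le3s+2s\,\mathbb E_x\mathcal N\le7s$.

Define $\mu_x$ as the law of the older of two independent draws from $\nu_x$. The support condition and the first inequality follow.

*A martingale bound.* Let $\Phi_p\nu$ be the law of the older of $p$ and a draw from $\nu$, extended linearly in $\nu$. The conditional law $\mathsf M_k$ of $A_N$ given the first $k$ steps is a martingale with terminal value $\delta_{A_N}$. While the walk is alive, $\mathsf M_k=\Phi_{A_k}\nu_{X_k}$. A step from $x$ to $y$ with $A_k=p$ changes it by $\Phi_p(\nu_y-\nu_x)$, because $\nu_y$ is already supported on the ancestors of $o_{3s}(y)$.

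Suppose an epoch starts at time $\tau$. For $k$ in this epoch, $B(X_k,2s)\subset B(X_\tau,3s)$, so $A_\tau\preceq o_{2s}(X_k)$. From time $\tau$ onward, the martingale is supported on the ancestors of $A_\tau$. Use (4) and orthogonality of the increments in the Hilbert seminorm $\|\cdot\|_{A_\tau}$. Conditionally on the past at $\tau$,

$$\mathbb E\sum_{k\text{ in the epoch}}\|\mathsf M_{k+1}-\mathsf M_k\|^2_{o_{2s}(X_k)}\le\mathbb E\|\delta_{A_N}-\delta_{A_\tau}\|^2_{A_\tau}\le\mathbb E\,d(A_N,A_\tau)\le s\,\mathbb E(6+2\mathcal N).$$

The sum over all epochs has expectation at most $s\,\mathbb E_x\{\mathcal N(6+2\mathcal N)\}\le24s$.

The node $A_k$ depends only on the set of nodes visited up to time $k$. By (5), the number of steps from $x$ to $y$ with $A_k=p$ thus has $\mathbb K$-integral $w^s_{xy}\nu_x(p)$. Together with (6), this gives

$$\sum_{x,y}w^s_{xy}\sum_p\nu_x(p)\,\|\Phi_p(\nu_x-\nu_y)\|^2_{o_{2s}(x)}\le24s\sum_x\kappa_x\le C\mathcal E_s.\tag{7}$$

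*Conclusion.* Let $d(x,y)\le s$. Both $\nu_x$ and $\nu_y$ are supported on the ancestors of $x$. The law of the older of two independent draws is symmetric and bilinear in their laws, so

$$\mu_x-\mu_y=\sum_p\{\nu_x(p)+\nu_y(p)\}\,\Phi_p(\nu_x-\nu_y).$$

Both $o_{2s}(x)$ and $o_{2s}(y)$ are ancestors of $o_s(x)$. By Jensen's inequality, (4) and symmetry of $w$, the second sum in the lemma is at most four times the left side of (7). ∎

### C.4 Combining the scales

Rescale outcomes and distances so that distinct nodes are more than $3$ apart. Fix $\Gamma\ge2$. For $j\ge0$, let $\mu^j_x$ be given by Lemma 3 at scale $\Gamma^j$. In particular, $\mu^0_x=\delta_x$.

Let $\sigma_j(r)$ equal $1$ for $r\le\Gamma^{j-1}$, equal $0$ for $r\ge\Gamma^j$, and be linear in between. It is $2\Gamma^{-j}$-Lipschitz. With $\sigma_{-1}=0$, define for $t\ge2$

$$r_t(x)=\min\{d(x,a):a\preceq x,\ |a|<t\},\qquad\mu_{x,t}=\sum_{j\ge0}(\sigma_j-\sigma_{j-1})(r_t(x))\,\mu^j_x .$$

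Each $\mu_{x,t}$ is a probability measure, and it equals $\delta_x$ when $t>|x|$. Along a branch, let $\Pi_t=Q_{t-1}-Q_t$, the projection onto the signal directions that first appear at time $t$. Set

$$e_x=Q_xY_x+\sum_{t=2}^{|x|}\Pi_tY(\mu_{x,t})\ \in\ Y_x+\mathcal S_x .$$

Fix comparable $x\ne y$, with $D=d(x,y)$ and $n=\max(|x|,|y|)$. By orthogonality,

$$\|e_x-e_y\|^2=\|Q_n(Y_x-Y_y)\|^2+\sum_{t=2}^n\|\Pi_tY(\mu_{x,t}-\mu_{y,t})\|^2.$$

The first term is at most $D$. For a sequence of measures $(c_t)$, call $\{\sum_{t=2}^n\|\Pi_tY(c_t)\|^2\}^{1/2}$ its *size*. Size is a seminorm. For $p$ on the branch and $c$ supported on the ancestors of $p$,

$$\sum_{t>|p|}\|\Pi_tY(c)\|^2\le\|c\|_p^2.\tag{8}$$

Let $i$ be the least integer with $\Gamma^i\ge D$. For $u\in\{x,y\}$, abbreviate $\sigma^u_j=\sigma_j(r_t(u))$ and $\Delta^j_u=\mu^j_u-\mu^{j+1}_u$. Put $\chi_i=\sigma^x_i$, and $\chi_j=\sigma^x_j-\sigma^x_{j-1}$ for $j>i$. Summation by parts gives

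$$\mu_{x,t}-\mu_{y,t}=\sum_{j<i}(\sigma^x_j\Delta^j_x-\sigma^y_j\Delta^j_y)+\sum_{j\ge i}(\sigma^x_j-\sigma^y_j)\Delta^j_y+\sum_{j\ge i}\chi_j(\mu^j_x-\mu^j_y).\tag{9}$$

The measure $\Delta^j_u$ is supported on the ancestors of $p=o_{3\Gamma^j}(u)$. By (4) and Lemma 3, $\|\Delta^j_u\|_p^2\le28\Gamma^{j+1}$.

Both $r_t(x)$ and $r_t(y)$ are distances to the first $t-1$ nodes of the branch, so they differ by at most $D$. Whenever $\Delta^j_u$ has a nonzero coefficient in (9), it follows that $r_t(u)\le2\Gamma^j$, and hence $t>|p|$. By (8), the first two sums in (9) have total size at most

$$C\sum_{j<i}\Gamma^{(j+1)/2}+C\sum_{j\ge i}D\,\Gamma^{-j}\,\Gamma^{(j+1)/2}\le C\sqrt{\Gamma D}.$$

The last sum in (9) is a convex combination, and $\chi_j>0$ implies $t>|o_{\Gamma^j}(x)|$. Jensen's inequality and (8) now give

$$\|e_x-e_y\|^2\le C\Gamma D+2\sum_{j:\,\Gamma^j\ge D}\|\mu^j_x-\mu^j_y\|^2_{o_{\Gamma^j}(x)} .$$

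Multiply by $w_{xy}$, sum, and apply Lemma 3 at each scale. Since

$$\sum_{j:\,\Gamma^j\ge D}\min\{1,\Lambda D/\Gamma^j\}\le3+\frac{\log\Lambda}{\log\Gamma},$$

we obtain

$$\sum_{x,y}w_{xy}\|e_x-e_y\|^2\le C\Big(\Gamma+\frac{\log\Lambda}{\log\Gamma}\Big)\sum_{x,y}w_{xy}\,d(x,y).$$

The choice $\Gamma=\sqrt{\log\Lambda}$ proves (3). ∎

## D Proof of Theorem 3

### D.1 Upper bound

Let $(Y'_m)$ be an independent copy of $(Y_m)$, and put $X_{ab}=(Y_a-Y'_a)-(Y_b-Y'_b)$. Then $d(a,b)=\varepsilon\,\mathbb E|X_{ab}|$ is a pseudometric, and it is known when the later model arrives. Since $|X_{ab}|\in\{0,1,2\}$ and $\|Y_a-Y_b\|^2=\frac12\mathbb EX_{ab}^2$,

$$V_{ab}\le\varepsilon\|Y_a-Y_b\|^2\le d(a,b)\le2\varepsilon\|Y_a-Y_b\|^2 .$$

Theorem 2 gives the guarantee $C\varepsilon\,\ell(J)$. Taking every $G_m=0$ gives the guarantee $1$.

### D.2 Lower bound

*Outcomes.* Fix an integer $k\ge100$, and let $\Gamma=k^3$ and $N=\Gamma^k$. Index the models by $x\in\{0,1\}^N$, and write $|x-y|$ for Hamming distance. An item consists of a type $\tau\in\{0,\dots,k\}$, a set $\omega\subset\{1,\dots,N\}$, and an independent fair sign $B$. Define

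$$Y_x=\tfrac12\Big\{1+B\prod_{i\in\omega}(-1)^{x_i}\Big\}.$$

The types are distributed as follows, where $\zeta$ normalizes the probabilities.

- Type $0$ has probability $3N\zeta/\varepsilon$, and its set $\omega$ is a uniform singleton.
- Type $j\ge1$ has probability $2\Gamma^j\zeta$, and its set contains each coordinate independently with probability $\{1-\exp(-\Gamma^{-j})\}/2$.

We measure all variances in units of $\zeta$. The spaces $\mathcal H_j=\{Bg(\omega)\mathbf 1\{\tau=j\}:g\text{ arbitrary}\}$ are orthogonal, and $Y_x=\sum_jf_j(x)$ with $f_j(x)\in\mathcal H_j$. Computing the probability that two parities differ gives

$$\|f_0(x)-f_0(y)\|^2=\frac{3|x-y|}\varepsilon,\qquad\|f_j(x)-f_j(y)\|^2=\Gamma^j\{1-\exp(-|x-y|/\Gamma^j)\}\quad(j\ge1).$$

The last expression is at most $\min\{|x-y|,\Gamma^j\}$.

*Arrivals and signals.* Choose nested sets $\mathcal C_k\subset\dots\subset\mathcal C_1=\{0,1\}^N$, where $\mathcal C_j$ is maximal subject to pairwise distances of at least $\Gamma^{j-1}$. The level of $x$ is the largest $j$ with $x\in\mathcal C_j$. Models arrive in decreasing order of level.

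A model of level $j$ carries signals that span all functions of $\tau$, $\omega$ and $B\,\mathbf 1\{\tau\notin\{1,\dots,j\}\}$. The directions left unexplained are exactly $\mathcal H_1\oplus\dots\oplus\mathcal H_j$. If the later of two distinct models has level $j$, then both lie in $\mathcal C_j$, and

$$V_{xy}\le|x-y|+\sum_{1\le i<j}\Gamma^i\le3|x-y|\le\varepsilon\|Y_x-Y_y\|^2 .$$

The sequence is therefore $\varepsilon$-informative.

*Accumulation across levels.* Fix a rule, and let $F_j(x)$ be the component of $e_x$ in $\mathcal H_j$. For $j\ge1$ we have $F_j=f_j$ on $\mathcal C_j$. Put

$$A=\max_{x\ne y}\frac{\|e_x-e_y\|^2}{|x-y|}.$$

We claim that $A\ge(1-5/\sqrt k)^2k$. We may assume $A\le k$.

Fix $j\ge1$ and let $t=k^2\Gamma^{j-1}=\Gamma^j/k$. Every $x$ is within $\Gamma^{j-1}$ of $\mathcal C_j$, so

$$\|F_j(x)-f_j(x)\|\le(\sqrt A+1)\Gamma^{(j-1)/2}\le2\sqrt{t/k}.$$

If $|x-y|=t$, then $\|f_j(x)-f_j(y)\|^2\ge t\{1-1/(2k)\}$. Hence $\|F_j(x)-F_j(y)\|\ge(1-5/\sqrt k)\sqrt t$.

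Apply Enflo's inequality to every $t$-dimensional face of the cube, and average over faces. The mean of $\|F_j(x)-F_j(y)\|^2$ over adjacent $x,y$ is then at least $(1-5/\sqrt k)^2$. Summing over the $k$ orthogonal components proves the claim.

*Conclusion.* We have $\|Y_x-Y_y\|^2\le(3/\varepsilon+k)|x-y|$. If $J>2^N$, pad the sequence with copies of its last model, which keeps it $\varepsilon$-informative. Thus, whenever $J\ge2^{k^{3k}}$,

$$\mathcal U^{\mathrm{bin}}_J(\varepsilon)\ge\Big(1-\frac5{\sqrt k}\Big)^2\frac{\varepsilon k}{3+\varepsilon k}.$$

The largest admissible $k$ is asymptotic to $\ell(J)/3$. This proves both the lower bound and the limit. ∎
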